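# Dual representations for optimal stopping under time consistent utility functionals, without Doob decomposition

Claude

*Autonomous unpublished manuscript*

**Keywords:** monetary utility functionals, optimal stopping, duality, domineering claims, max-plus martingales

**AMS Subject Classification:** 60G40, 49N15, 91B16

## Abstract

We study duality for optimal stopping under monotone, regular and time consistent utility functionals. The time set may be discrete or continuous, and the horizon may be infinite. In continuous time we require continuity from below, or else continuity from above together with right regularity and order boundedness conditions. Given one claim which dominates the reward, we enclose the optimal value between the utilities of two arbitrarily close claims. Strong duality follows from a uniform continuity condition on the initial functional alone, which is automatic for convex and for concave functionals. On solid spaces, continuity from above then gives a dual optimizer. Translation invariance, homogeneity and domination are not needed. For bounded rewards and uniformly continuous functionals we obtain both the additive and the multiplicative dual. Under further conditions we obtain a pathwise dual without subadditivity, and one martingale which is optimal for all floors on the reward at once. Counterexamples show what fails without the continuity assumptions.

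## 1 Introduction

Under ordinary expectations the value of a stopping problem is a minimum over martingales. The additive form of this fact is due to Rogers [18] and Haugh and Kogan [12]. The multiplicative form and the notion of a domineering claim are due to Jamshidian [13]. A common extension of the two forms is given in [14], and a convex analytic treatment in [17].

Krätschmer and Schoenmakers [15] transferred these representations to dynamic monetary utility (DMU) functionals $\Phi$ with finitely many dates. Their Theorem 5.5 states that

$$\sup_\tau\Phi_0(Z_\tau)=\min_M\Phi_0\Big(\max_{0\le j\le T}(Z_j-M_j+M_T)\Big),\tag{1}$$

where $M$ runs through the $\Phi$-martingales, provided that $\Phi$ is regular, recursive and conditionally translation invariant. Their multiplicative dual requires positive homogeneity instead. In both cases the algebraic assumption supplies a Doob decomposition of the Snell envelope.

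Two later results are closest to this paper. Laeven, Schoenmakers, Schweizer and Stadje [16] add subadditivity and obtain a pathwise version of (1), again for finitely many dates. In their Remark 3.3 they doubt that such a result is possible without subadditivity. Bouhadou, Lamhadoul and Ouknine [5] prove duality with domineering claims in continuous time. They treat evaluations given by Lipschitz BSDEs in a Brownian–Poisson filtration, and rewards which are left limited and right upper semicontinuous. Both proofs decompose the Snell envelope. In continuous time the standard nonlinear decompositions rest on a driver or a domination condition (see [4], [8]). Other duals, for functionals of special form, can be found in [2] and [3].

We dispense with the decomposition. Our main result, Theorem 4.3, has monotonicity, regularity and time consistency as its only structural assumptions. These are the assumptions under which [15] obtains optimal stopping times, and time consistency is already necessary for weak duality. The remaining hypotheses are dual feasibility and the continuity conditions indicated in the abstract. The theorem contains the duality result of [5]. It also covers infinite horizons, general filtrations, and functionals without a driver.

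The proof starts from any domineering claim and lowers it repeatedly, on exactly those paths along which the lowered claim does not meet the reward. For linear expectations, iterative improvement of dual martingales appears in Chen and Glasserman [6]. The scheme of Chen and Goldberg [7], which repeatedly subtracts a pathwise minimum and has error of order $1/n$, is the closest relative of ours. Those schemes use linearity, whereas our step uses only order and locality.

Sections 2 and 3 describe the setting and the two kinds of bounds. Section 4 proves the main theorem. Section 5 derives additive, multiplicative and pathwise duals for bounded rewards. Section 6 gives a nonlinear counterpart of the max-plus martingale of El Karoui and Meziou [9]. Section 7 contains the counterexamples. Two longer proofs are deferred to Appendix A.

## 2 Dynamic monetary utility functionals

Let $\mathbb T\subset[0,\infty]$ be closed, with $0\in\mathbb T$ and $T:=\max\mathbb T>0$. Let $(\Omega,(\mathcal F_t)_{t\in\mathbb T},\mathcal F,\mathrm P)$ be a filtered probability space, where $\mathcal F_0$ consists of the events of probability $0$ or $1$. Relations between random variables or events hold almost surely. We write $\mathcal T_\sigma$ for the set of $\mathbb T$-valued stopping times $\tau\ge\sigma$.

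As in [15], $\mathfrak X\subset L^0(\Omega,\mathcal F,\mathrm P)$ is a vector lattice which contains the constants and is stable under multiplication by indicators. Its elements are called claims. It is **solid** if $|X|\le|X'|$ and $X'\in\mathfrak X$ imply $X\in\mathfrak X$.

A **DMU functional** is a family of monotone maps $\Phi_\tau:\mathfrak X\to\mathfrak X\cap L^0(\mathcal F_\tau)$, $\tau\in\mathcal T_0$, with $\Phi_\tau(X)=\Phi_\rho(X)$ on $\{\tau=\rho\}$. **The following two conditions are assumed throughout.**

(C1) If $\rho\le\tau$ and $\Phi_\tau(X)\le\Phi_\tau(X')$, then $\Phi_\rho(X)\le\Phi_\rho(X')$ (**time consistency**).

(C2) If $X=X'$ on $A\in\mathcal F_\tau$, then $\Phi_\tau(X)=\Phi_\tau(X')$ on $A$ (**regularity**).

By monotonicity, (C2) also holds with $\le$ in place of both equalities. The next two conditions are used only where stated.

(C3) $\Phi_\tau(X+X')=\Phi_\tau(X)+X'$ for $\mathcal F_\tau$-measurable $X'$ (**conditional translation invariance**).

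(C4) $\Phi_\tau(X)=X$ for $\mathcal F_\tau$-measurable $X$ (**preservation of known payments**).

Conditions (C1) and (C4) imply recursiveness, that is, $\Phi_\rho\circ\Phi_\tau=\Phi_\rho$ for $\rho\le\tau$. We call $\Phi_\tau$ **continuous from below** if $X_n\uparrow X$ in $\mathfrak X$ implies $\Phi_\tau(X_n)\uparrow\Phi_\tau(X)$. Continuity from above is defined analogously.

**Remark 2.1** Let $\mathbb T=\{0,\dots,T\}$, and let $(\Phi_t)$ be regular and time consistent in the sense of [15]. Then $\Phi_\tau:=\sum_t1_{\{\tau=t\}}\Phi_t$ satisfies (C1) and (C2). For (C1), one shows by backward induction that $\Phi_t(X)\le\Phi_t(X')$ on $\{\tau\ge t\}$, applying one-step time consistency to $1_{\{\tau>t\}}X$ and $1_{\{\tau>t\}}X'$.

**Example 2.2** Let $\mathcal Q$ be a set of measures equivalent to $\mathrm P$ which is stable under pasting (cf. [10]), and let $u:\mathbb R\to\mathbb R$ be continuous and strictly increasing. On $L^\infty$, the functional

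$$\Phi_\tau(X)=u^{-1}\Big(\operatorname*{ess\,inf}_{\mathrm Q\in\mathcal Q}E_{\mathrm Q}[u(X)\mid\mathcal F_\tau]\Big)$$

satisfies (C1), (C2) and (C4), and is continuous from above. It is uniformly continuous on bounded sets, uniformly in $\tau$. In general it is not translation invariant, homogeneous, convex or concave. With an essential supremum one gets continuity from below instead.

## 3 The optimal stopping problem

A **reward** is a family of claims $Z_\tau$, $\tau\in\mathcal T_0$, with $Z_\tau=Z_\rho$ on $\{\tau=\rho\}$. It is **adapted** if each $Z_\tau$ is $\mathcal F_\tau$-measurable. We fix a reward and a stopping time $\sigma$, and study

$$Y^*_\sigma:=\operatorname*{ess\,sup}_{\tau\in\mathcal T_\sigma}\Phi_\sigma(Z_\tau).$$

**Definition 3.1** *A claim $X$ is **domineering** if $\Phi_\tau(X)\ge\Phi_\tau(Z_\tau)$ for all $\tau\in\mathcal T_\sigma$. The set of these claims is denoted by $\mathcal D$. Let $B(X)\in\mathcal F_T$ be the essential union of the events*

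$$H_\tau(X):=\{\Phi_\tau(X)\le\Phi_\tau(Z_\tau)\},\qquad\tau\in\mathcal T_\sigma.$$

*We call $X$ **touching** if $B(X)=\Omega$.*

Note that $B(X)$ grows when $X$ decreases. Condition (C1) immediately gives weak duality:

$$Y^*_\sigma\le\Phi_\sigma(X)\quad\text{for }X\in\mathcal D.\tag{2}$$

**Remark 3.2** Conversely, given (C2), the validity of (2) for all $\sigma$ and all rewards, adapted or not, implies (C1). Indeed, let $\tau\ge\sigma$ and $\Phi_\tau(X)\le\Phi_\tau(X')$. Then $X'$ is domineering for $Z_\rho:=X1_{\{\rho=\tau\}}+(X\wedge X')1_{\{\rho\ne\tau\}}$, and $Z_\tau=X$.

Touching claims give lower bounds in each of the following three situations.

(S1) $\mathbb T$ is well ordered, for instance finite or equal to $\mathbb N_0\cup\{\infty\}$.

(S2) $\Phi_\sigma$ is continuous from below.

(S3) $\mathbb T=[0,T]$, the filtration is right continuous, $\mathfrak X$ is solid, and $\Phi_\sigma$ is continuous from above. The reward is bounded above by a claim, and $\limsup_mZ_{\tau^m}\le Z_\tau$ whenever $\tau^m\downarrow\tau$.

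We need a substitute for entrance times. Let $H_\tau\in\mathcal F_\tau$, $\tau\in\mathcal T_\sigma$, be events such that $H_\tau$ and $H_\rho$ agree on $\{\tau=\rho\}$. Choose $\rho_1,\rho_2,\ldots\in\mathcal T_\sigma$ such that $B:=\bigcup_lH_{\rho_l}$ is their essential union. Put

$$B^m:=\bigcup_{l\le m}H_{\rho_l},\qquad\tau^m(\omega):=\min\{\rho_l(\omega):l\le m,\ \omega\in H_{\rho_l}\},\tag{3}$$

with $\min\emptyset:=T$. The $\tau^m$ form a nonincreasing sequence in $\mathcal T_\sigma$, and

$$B^m\uparrow B,\qquad B^m\subset H_{\tau^m},\qquad B^m\in\mathcal F_{\tau^m}.$$

The last relation holds because $\Omega\setminus B^m$ is an $\mathcal F_T$-measurable subset of $\{\tau^m=T\}$. Under (S1) or (S3), the limit $\tau^\infty:=\lim_m\tau^m$ is a stopping time, and $B\in\mathcal F_{\tau^\infty}$ for the same reason. Under (S1) the sequence is eventually constant on each path, so that $B\subset H_{\tau^\infty}$.

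**Lemma 3.3** *Under any one of (S1)–(S3), every touching claim $X$ satisfies $\Phi_\sigma(X)\le Y^*_\sigma$.*

**Proof:** Apply (3) to the events $H_\tau(X)$, so that $B=\Omega$. Under (S1) we have $H_{\tau^\infty}(X)=\Omega$, and (C1) gives the assertion.

Under (S2) let $X_m:=X1_{B^m}+(X\wedge Z_T)1_{\Omega\setminus B^m}$. By (C2), $\Phi_{\tau^m}(X_m)\le\Phi_{\tau^m}(Z_{\tau^m})$ both on and off $B^m$. Hence $\Phi_\sigma(X_m)\le Y^*_\sigma$, and it remains to use $X_m\uparrow X$.

Under (S3) let $R_m:=Z_{\tau^m}1_{B^m}+X1_{\Omega\setminus B^m}$. By (C2), $\Phi_{\tau^m}(X)\le\Phi_{\tau^m}(R_m)$. The variables $Z_{\tau^\infty}\vee\sup_{l\ge m}R_l$ belong to $\mathfrak X$ and decrease to $Z_{\tau^\infty}$. Therefore

$$\Phi_\sigma(X)\le\Phi_\sigma(R_m)\le\Phi_\sigma\Big(Z_{\tau^\infty}\vee\sup_{l\ge m}R_l\Big)\downarrow\Phi_\sigma(Z_{\tau^\infty})\le Y^*_\sigma.\qquad\blacksquare$$

## 4 Iterative solution of the dual problem

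Assume that $\mathcal D\ne\emptyset$. Fix $\overline X\in\mathcal D$ with $\overline X\ge Z_T$, which can be arranged by taking a maximum. Put

$$W:=\overline X-Z_T,\qquad I:=\{X\in\mathfrak X:Z_T\le X\le\overline X\}.$$

Any claim which bounds the reward from above may serve as $\overline X$. The following observation takes the place of the Doob decomposition.

**Lemma 4.1** *Let $X\in\mathcal D$, and let $X'\le X$ be any claim. Then*

$$X'':=X1_{B(X')}+X'1_{\Omega\setminus B(X')}\in\mathcal D.$$

**Proof:** Fix $\tau\in\mathcal T_\sigma$. The event $H_\tau(X')$ belongs to $\mathcal F_\tau$, and $X''=X$ on it. So (C2) gives $\Phi_\tau(X'')=\Phi_\tau(X)\ge\Phi_\tau(Z_\tau)$ there. On its complement, $X''\ge X'$ gives $\Phi_\tau(X'')\ge\Phi_\tau(X')>\Phi_\tau(Z_\tau)$. ■

**Lemma 4.2** *There are domineering claims $X_1^+\ge X_2^+\ge\cdots$ and touching claims $X_1^-,X_2^-,\dots$, all in $I$, such that*

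$$0\le X_n^+-X_n^-\le W/n.$$

**Proof:** Put $X_0^+:=\overline X$, and suppose that $X_{n-1}^+$ has been constructed. Define $L:I\to I$ by $LX:=(X-W/n)\vee Z_T$. Starting from $\xi_0:=X_{n-1}^+$, let

$$B_j:=B(L\xi_j),\qquad\xi_{j+1}:=\xi_j1_{B_j}+(L\xi_j)1_{\Omega\setminus B_j}.$$

By Lemma 4.1 every $\xi_j$ is domineering. The $\xi_j$ decrease, so the $B_j$ increase. Outside $B_{n-1}$ the claim has thus been lowered at every step, and there

$$L\xi_{n-1}=L^n\xi_0=(\xi_0-W)\vee Z_T=Z_T.$$

Since $B_{n-1}\in\mathcal F_T$, condition (C2) yields

$$\Omega\setminus B_{n-1}\subset H_T(L\xi_{n-1})\subset B_{n-1}.$$

Hence $B_{n-1}=\Omega$. Take $X_n^+:=\xi_{n-1}$ and $X_n^-:=L\xi_{n-1}$. ■

To close the gap between these claims we use a condition on the single map $\Phi_\sigma$.

(U) If $X_n,X_n'\in I$ and $0\le X_n-X_n'\le W/n$, then $\Phi_\sigma(X_n)-\Phi_\sigma(X_n')\to0$ in probability.

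**Theorem 4.3** *Let $\Phi$ be a regular, time consistent DMU functional, let $\mathcal D\ne\emptyset$, and let one of (S1)–(S3) hold.*

*(i) The claims of Lemma 4.2 satisfy $\Phi_\sigma(X_n^-)\le Y^*_\sigma\le\Phi_\sigma(X_n^+)$ for every $n$.*

*(ii) If (U) holds, then*

$$\operatorname*{ess\,sup}_{\tau\in\mathcal T_\sigma}\Phi_\sigma(Z_\tau)=\operatorname*{ess\,inf}_{X\in\mathcal D}\Phi_\sigma(X).\tag{4}$$

*(iii) Let $\mathfrak X$ be solid, let every $\Phi_\tau$ be continuous from above, and let (U) or (S2) hold. Then (4) is valid, and the infimum is attained by $X^*:=\lim_nX_n^+\in I$. Moreover, $X^*-W/n$ is touching for every $n$.*

**Proof:** Statement (i) combines (2) with Lemmas 3.3 and 4.2. Under (U) it implies $\Phi_\sigma(X_n^+)\to Y^*_\sigma$ in probability, which together with (2) proves (ii).

In (iii), solidity gives $X^*\in I$, and continuity from above gives $X^*\in\mathcal D$. The claim $X^*-W/n$ lies below $X_n^-$, so it is touching. Hence

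$$\Phi_\sigma(X^*-W/n)\le Y^*_\sigma\le\Phi_\sigma(X^*)\le\Phi_\sigma(X_n^+).$$

Under (S2) the first term tends to $\Phi_\sigma(X^*)$. Under (U) the last term tends to $Y^*_\sigma$. ■

**Remark 4.4** Condition (U) holds whenever $\Phi_\sigma$ is convex or concave. Indeed, comparing difference quotients of $\lambda\mapsto\Phi_\sigma(X_n'+\lambda W)$ gives in both cases

$$0\le\Phi_\sigma(X_n)-\Phi_\sigma(X_n')\le\frac1n\big(\Phi_\sigma(\overline X+W)-\Phi_\sigma(Z_T-W)\big).$$

If the reward takes values in $[a,b]$, we choose $\overline X=b$, and then all claims constructed above take values in $[a,b]$. In this case (U) holds if $\Phi_\sigma$ is uniformly continuous on bounded sets for the supremum norm, in particular under (C3).

With finitely many dates, attainment does not require continuity from above. The proof of the next result is in Appendix A.

**Proposition 4.5** *Let $\mathbb T=\{0,\dots,T\}$ be finite and $\sigma$ deterministic. Suppose that (C3) holds, or that $\mathfrak X=L^\infty$ and each map $\lambda\mapsto\Phi_t(X+\lambda)$ is continuous from $\mathbb R$ to $L^\infty$. Then (4) holds, and the infimum is attained by a claim $X^*\ge Z_T$.*

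The case (C3) is a reformulation of results in [15]. The second case covers the functionals in [15, Examples 2.8] with continuous $U_k$, including the nonrecursive ones.

**Example 4.6** Let $\Phi_\tau=\mathcal E^f_{\tau,T}$ on $L^2(\mathcal F_T)$ be the evaluation of [5], with a Lipschitz driver satisfying the comparison condition. Let $R$ be an optional process with square integrable supremum. As in the proof of [5, Theorem 4.2], let $Z_\tau$ be the terminal value of the solution to $\dot y_s=-f(s,y_s,0,0)$, $y_\tau=R_\tau$. Then $Z$ is a reward bounded by an element of $L^2$, and $\Phi_\sigma(Z_\tau)=\mathcal E^f_{\sigma,\tau}(R_\tau)$. Each $\Phi_\tau$ is monotone and $L^2$-continuous, hence continuous from above and below. Theorem 4.3(iii) thus gives the duality and attainment of [5, Proposition 4.7], without its assumptions on the paths of $R$.

## 5 Additive, multiplicative and pathwise dual upper bounds

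In this section $\mathfrak X=L^\infty$, the reward takes values in $[a,b]$, and one of (S1)–(S3) holds. We first remove the constraint from (4), so that every claim produces an upper bound.

Let $\mathcal P$ be the set of claims which are bounded below by a positive constant. For $X\in L^\infty$ and $D\in\mathcal P$ define

$$\theta_\tau(X,D):=\inf\{q\in\mathbb Q:\Phi_\tau(X+qD)\ge\Phi_\tau(Z_\tau)\},$$

$$\Gamma(X,D):=Z_T\vee\Big(X+D\operatorname*{ess\,sup}_{\tau\in\mathcal T_\sigma}\theta_\tau(X,D)\Big).$$

Thus $\theta_\tau$ is the number of units of $D$ which must be added to $X$ to match the reward at $\tau$. It is $\mathcal F_\tau$-measurable, possibly equal to $-\infty$, and bounded above uniformly in $\tau$. Hence $\Gamma(X,D)\in L^\infty$.

**Theorem 5.1** *In the setting of this section, let $\Phi_\sigma$ be uniformly continuous on bounded sets. Then*

$$Y^*_\sigma=\operatorname*{ess\,inf}_{X\in L^\infty}\Phi_\sigma\big(\Gamma(X,1)\big).\tag{5}$$

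*If $a\ge0$, then also*

$$Y^*_\sigma=\operatorname*{ess\,inf}_{D\in\mathcal P}\Phi_\sigma\big(\Gamma(0,D)\big).\tag{6}$$

*Whenever Theorem 4.3(iii) or Proposition 4.5 applies, the claim $X^*$ attains (5), and it attains (6) if $a>0$.*

**Proof:** Fix $X$, $D$, $\tau\in\mathcal T_\sigma$ and a rational $\eta>0$. For $j\in\mathbb Z$, on the event $\{(j-1)\eta\le\theta_\tau<j\eta\}\in\mathcal F_\tau$ we have

$$\Phi_\tau(X+j\eta D)\ge\Phi_\tau(Z_\tau)\quad\text{and}\quad X+j\eta D\le\Gamma(X,D)+\eta D.$$

On $\{\theta_\tau=-\infty\}$ both inequalities hold for any $j$ with $X+j\eta D\le Z_T$. By (C2), the claim $\Gamma(X,D)+\eta D$ is therefore domineering. Using (2) and letting $\eta\downarrow0$ gives $Y^*_\sigma\le\Phi_\sigma(\Gamma(X,D))$.

Conversely, let $X\in\mathcal D$ with $X\ge Z_T$. Then $\theta_\tau(X,1)\le0$ for all $\tau\in\mathcal T_\sigma$, so $\Gamma(X,1)\le X$. If $\varepsilon\ge0$ and $X+\varepsilon\in\mathcal P$, then $\theta_\tau(0,X+\varepsilon)\le1$, so $\Gamma(0,X+\varepsilon)\le X+\varepsilon$. Apply this to $X_n^+$, let $\varepsilon\downarrow0$, and use Theorem 4.3 with Remark 4.4. For attainment, apply it to $X^*$ with $\varepsilon=0$. ■

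**Remark 5.2** Let (C4) hold and let $Z$ be adapted. The claims $X_n^+$ are then $\mathcal F_T$-measurable, so both infima may be restricted to such claims. Put $M_\tau:=\Phi_\tau(X)$ and $N_\tau:=\Phi_\tau(D)$. Under (C3), respectively under positive homogeneity, we get

$$\Gamma(X,1)=\operatorname*{ess\,sup}_\tau\,(Z_\tau-M_\tau+M_T),\qquad\Gamma(0,D)=\operatorname*{ess\,sup}_\tau\frac{Z_\tau N_T}{N_\tau}.$$

These are the expressions in Theorems 5.5 and 6.3 of [15]. The algebraic assumptions serve here only to put $\theta_\tau$ in closed form.

We turn to pathwise duality, with $\sigma=0$. Let $\mathcal M_0$ be the set of families $M_\tau=\Phi_\tau(X)$ with $X\in L^\infty$ and $\Phi_0(X)=0$. For any bounded family $M$ put

$$S(M):=\operatorname*{ess\,sup}_{\tau\in\mathcal T_0}\,(Z_\tau-M_\tau).$$

**Theorem 5.3** *In the setting of this section, assume (C3) and (C4), and let $Z$ be adapted.*

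*(i) If $M\in\mathcal M_0$ and $c\le S(M)\le c'$ for constants $c,c'$, then $c\le Y_0^*\le c'$.*

*(ii) For every $n$ there is $M\in\mathcal M_0$ with $|M_\tau|\le b-a$ for all $\tau$ and*

$$|S(M)-Y^*_0|\le(b-a)/n\quad\text{almost surely}.$$

*If every $\Phi_\tau$ is continuous from above, one can achieve $S(M)=Y_0^*$ almost surely.*

*(iii) If $\Phi_0$ is convex, then*

$$Y_0^*=\inf_{0<\lambda<1}\ \inf_{M\in\mathcal M_0}\lambda\,\Phi_0\Big(\frac{S((1-\lambda)M)}{\lambda}\Big).$$

**Proof:** (i) Let $M_\tau=\Phi_\tau(X)$. Then $X+c'$ is domineering, and $X+c-\eta$ is touching for every $\eta>0$. Apply (2) and Lemma 3.3.

(ii) Put $c:=\Phi_0(X_n^+)$ and $M_\tau:=\Phi_\tau(X_n^+)-c$, so that $|M_\tau|\le b-a$. The claim $X_n^+$ is domineering and $X_n^+-(b-a)/n$ is touching. Hence $c-(b-a)/n\le S(M)\le c$, and by (i) the same interval contains $Y_0^*$. With $X^*$ in place of $X_n^+$, the argument applies to all $n$ at once.

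(iii) Write $S:=S((1-\lambda)M)$. We have $Z_\tau\le\lambda(S/\lambda)+(1-\lambda)M_\tau$ and $\Phi_0(M_\tau)=0$. Convexity gives $Y_0^*\le\lambda\Phi_0(S/\lambda)$. For $M$ as in (ii), $S\le Y_0^*+(b-a)(\lambda+1/n)$, and the same constant bounds $\lambda\Phi_0(S/\lambda)$. ■

**Remark 5.4** If $\Phi_0$ is subadditive, then $\Phi_0(Z_\tau)\le\Phi_0(S(M))+\Phi_0(M_\tau)=\Phi_0(S(M))$. Together with (ii) this gives

$$Y_0^*=\inf_{M\in\mathcal M_0}\Phi_0(S(M)).\tag{7}$$

This is the formula of [16, Corollary 3.2], now on general time sets.

Conversely, the validity of (7) for all rewards considered here forces $\Phi_0$ to be subadditive on $L^\infty(\mathcal F_T)$. Take $Z_T=X+X'$, a sufficiently negative constant reward before $T$, and $M_\tau=\Phi_\tau(X')-\Phi_0(X')$. Then $S(M)=X+\Phi_0(X')$, so $\Phi_0(X+X')\le\Phi_0(X)+\Phi_0(X')$.

For single stopping, the doubt in [16, Remark 3.3] is thus justified for the literal formula (7). Theorem 5.3 shows that pathwise duality itself does not need subadditivity.

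## 6 Index based representation

Under ordinary expectations, El Karoui and Meziou [9] construct a martingale from the running supremum of an index process. It solves the stopping problems for $Z\vee k$ for all floors $k$ simultaneously. The index is related to the representation of Bank and El Karoui [1], of which [11] gives a discrete time version for $g$-expectations. We adopt the idea of such an index.

Let $\sigma=0$ and $\mathfrak X=L^\infty$, and let $Z$ be adapted with values in $[a,b]$. Put $K:=a+(b-a)(\mathbb Q\cap[0,1])$ and

$$V_\tau^k:=\operatorname*{ess\,sup}_{\rho\in\mathcal T_\tau}\Phi_\tau(Z_\rho\vee k),\qquad H_\tau^{k,\varepsilon}:=\{V^k_\tau\le Z_\tau+\varepsilon\}.$$

Let $A^{k,\varepsilon}$ be the essential union of the events $H^{k,\varepsilon}_\tau$, $\tau\in\mathcal T_0$, and define

$$X^\varepsilon(\omega):=a\vee\sup\{k\in K:\omega\in A^{k,\varepsilon}\},\qquad\widehat X:=\inf_{m\in\mathbb N}X^{1/m}.$$

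So $X^\varepsilon$ records the highest floor at which stopping is $\varepsilon$-optimal somewhere along the path.

**Theorem 6.1** *Assume (C4) and one of (S1)–(S3), and let every $\Phi_\tau$ be continuous from above. Suppose there is a nondecreasing function $w\ge0$ with $w(0+)=0$ such that, for all $\tau$ and all $[a,b]$-valued claims,*

$$X\le X'+\delta\quad\Longrightarrow\quad\Phi_\tau(X)\le\Phi_\tau(X')+w(\delta).\tag{8}$$

*Then $\widehat X$ is domineering, and for every $k\in\mathbb R$*

$$\sup_{\tau\in\mathcal T_0}\Phi_0(Z_\tau\vee k)=\Phi_0(\widehat X\vee k)=\min_{X\in\mathcal D}\Phi_0(X\vee k).$$

The proof is in Appendix A. For linear expectations the last equality expresses minimality in the increasing convex order. Condition (8) holds under (C3), and also in Example 2.2.

## 7 The role of the continuity assumptions

In this section $\mathfrak X=L^\infty$ and $\sigma=0$.

**Example 7.1 (a gap without (U))** Let $\mathbb T=\{0,1\}$, let $\Omega$ have two points, and let $\Phi_1$ be the identity. Put $\Phi_0(x,y):=x\wedge y$ if $x<1$, and $\Phi_0(x,y):=x\vee y$ otherwise. This functional is monotone and continuous from above, and satisfies (C1), (C2) and (C4). For $Z_0=2$ and $Z_1=(0,3)$ we have $Y_0^*=2$. A domineering claim $(x,y)$ must have $y\ge3$ and $x\ge1$, so the dual value is $3$.

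The remaining examples use the classical filtration of a single jump time $U(\omega)=\omega$. Either $\Omega=(0,1)$ with Lebesgue measure and $\mathbb T=[0,1]$, or $\Omega=\mathbb N$ with a measure of full support and $\mathbb T=\mathbb N_0\cup\{\infty\}$. The $\sigma$-field $\mathcal F_t$ is generated by the null sets and the measurable subsets of $\{U\le t\}$.

For $t<T$ the event $\{U>t\}$ is an atom of $\mathcal F_t$. Consequently each stopping time $\tau$ has a deterministic $s\in\mathbb T$ with $\tau=s$ on $\{U>s\}$ and $\tau\ge U$ on $\{U\le s\}$. Then $\mathcal F_\tau=\mathcal F_s$, and we put $\Phi_\tau:=\Phi_s$. We always set $\Phi_s(X):=X$ on $\{U\le s\}$. All three functionals below satisfy (C1)–(C4), and hence (U).

**Example 7.2 (a gap without right upper semicontinuity)** On $(0,1)$, let $\Phi_s(X)$ equal, on $\{U>s\}$, the essential infimum of $X$ over $(s,1)$. This functional is continuous from above. Let $Z_t:=1_{\{0<t<U\}}$. Every $Z_\tau$ vanishes with positive probability, so $Y_0^*=0$. A domineering claim is at least $1$ on $\{U>t\}$ for each $t>0$, so the dual value is $1$.

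**Example 7.3 (a gap without continuity from above or below)** In Example 7.2, replace only the initial functional by

$$\Phi_0(X):=\tfrac12\Big(\operatorname*{ess\,lim\,inf}_{u\downarrow0}X(u)+\operatorname*{ess\,lim\,sup}_{u\downarrow0}X(u)\Big).$$

Choose a set $C$ such that $C$ and its complement have positive measure in every interval $(0,s)$. The reward $Z_t:=\frac121_{\{t<U\}}+1_C1_{\{t\ge U\}}$ has càdlàg paths, and $\Phi_0(Z_\tau)=\frac12$ for all $\tau$. Every domineering claim satisfies $X\ge1_C\vee\frac12$, so $\Phi_0(X)\ge\frac34$.

**Example 7.4 (no attainment without continuity from above)** Let $\Omega=\mathbb N$, and let $\mu$ be a probability on $\mathbb N\cup\{\infty\}$ which charges every point. On $\{U>t\}$ put

$$\Phi_t(X):=\sup_{t<m<\infty}\int X(u\wedge m)\,\mu(du\mid u>t).$$

This functional is sublinear and continuous from below. Writing $\phi_t$ for the displayed value and $p_t:=\mu(\{t+1\}\mid u>t)$, we have

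$$\phi_t=X(t+1)\vee\big(p_tX(t+1)+(1-p_t)\phi_{t+1}\big),$$

which gives (C1).

Let $\pi_t:=\mu(\{\infty\}\mid u>t)$, so that $\pi_t\uparrow1$. Put $Z_t:=\pi_t1_{\{U>t\}}$ and $Z_\infty:=0$. Then $\Phi_0(Z_t)=\pi_0$ for all finite $t$, so $Y_0^*=\pi_0$. Theorem 4.3(ii) excludes a gap. However, a domineering claim satisfies $X\ge0$ and $\limsup_uX(u)\ge1$. Hence

$$\Phi_0(X)\ge\pi_0+\sum_{u\in\mathbb N}\mu(\{u\})X(u)>\pi_0.$$

Here the method of [15] breaks down. The Snell envelope equals $Z$, and its Doob martingale is $M_t=Z_t-\pi_0$, with limit $M_\infty=-\pi_0$. Inserting it into (1) yields $0$, which is not even an upper bound for $Y_0^*$.

### Concluding remark

Subject to the continuity conditions above, martingale duality for optimal stopping follows from monotonicity, regularity and time consistency. The explicit formulas of Sections 5 and 6 have been proved for bounded rewards only. The iteration in Lemma 4.2 presupposes exact evaluation of $\Phi$, and its behaviour under simulation error has not been analysed here.

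## A Appendix

**Proof of Proposition 4.5:** We first show that for all $t$, $X$ and $X'$ there is a claim $X''\ge X$ with

$$\Phi_t(X'')=\Phi_t(X)\vee\Phi_t(X').\tag{9}$$

Under (C3), take $X'':=X+(\Phi_t(X')-\Phi_t(X))^+$. In the other case take $X'':=X+\lambda$, where

$$\lambda:=\inf\{q\in\mathbb Q:q\ge0,\ \Phi_t(X+q)\ge\Phi_t(X')\}$$

is bounded and $\mathcal F_t$-measurable. Let $\eta>0$ be rational. On $\{j\eta\le\lambda<(j+1)\eta\}$, both sides of (9) lie between $\Phi_t(X+(j-1)^+\eta)$ and $\Phi_t(X+(j+1)\eta)$. Uniform continuity on compact intervals gives (9) as $\eta\downarrow0$.

Put $X_T:=Z_T$, and choose $X_t\ge X_{t+1}$ with $\Phi_t(X_t)=\Phi_t(X_{t+1})\vee\Phi_t(Z_t)$. Then $X_\sigma\in\mathcal D$.

Let $\tau_T:=T$. Let $\tau_t:=t$ on $\{\Phi_t(Z_t)\ge\Phi_t(X_{t+1})\}$, and $\tau_t:=\tau_{t+1}$ elsewhere. If $\Phi_{t+1}(X_{t+1})=\Phi_{t+1}(Z_{\tau_{t+1}})$, then (C1) gives $\Phi_t(X_{t+1})=\Phi_t(Z_{\tau_{t+1}})$, and (C2) gives $\Phi_t(X_t)=\Phi_t(Z_{\tau_t})$. By backward induction $\Phi_\sigma(X_\sigma)\le Y^*_\sigma$, and (2) completes the proof. ■

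**Proof of Theorem 6.1:** For $k\in[a,b]$ we have $k\le V^k_\tau\le b$, and $V_\tau^k$ increases with $k$. Replacing $\rho\in\mathcal T_\tau$ by $\rho\vee\tau'$ and using (C2) shows that $V^k_\tau=V^k_{\tau'}$ on $\{\tau=\tau'\}$. So (3) applies to the events $H_\tau^{k,\varepsilon}$, which decrease with $k$.

If $X\vee k\in\mathcal D$, then $\Phi_\rho(X\vee k)\ge Z_\rho\vee k$ for all $\rho$. By (C1) and (C4), this implies

$$\Phi_\tau(X\vee k)\ge V^k_\tau\quad\text{for all }\tau.\tag{10}$$

It therefore suffices to prove that $\widehat X\in\mathcal D$ and $\Phi_0(\widehat X\vee k)\le V_0^k$. By (8) we may restrict attention to $k\in K$, since $k<a$ is equivalent to $k=a$ and $k>b$ is trivial.

*Step 1: $\widehat X$ is domineering.* Fix $\varepsilon>0$, and choose $n$ such that $\delta:=(b-a)/n$ satisfies $w(\delta)\le\varepsilon$. Clearly $X^\varepsilon\vee b\in\mathcal D$. Suppose that $X^\varepsilon\vee k\in\mathcal D$ for some $k=b-j\delta$ with $0\le j<n$, and fix $\tau$.

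On $H_\tau^{k,\varepsilon}$ we have $X^\varepsilon\ge k$, so (C2) gives

$$\Phi_\tau(X^\varepsilon\vee(k-\delta))=\Phi_\tau(X^\varepsilon\vee k)\ge Z_\tau.$$

Off this event, (8) and (10) give

$$\Phi_\tau(X^\varepsilon\vee(k-\delta))\ge V_\tau^k-\varepsilon>Z_\tau.$$

Thus $X^\varepsilon\vee(k-\delta)\in\mathcal D$. After $n$ steps we obtain $X^\varepsilon\in\mathcal D$. Since $X^{1/m}\downarrow\widehat X$, continuity from above gives $\widehat X\in\mathcal D$.

*Step 2: an estimate along chains.* Fix $k\in K$, $n\in\mathbb N$ and $\varepsilon>0$, and put $k_i:=k+i(b-k)/n$. A *chain* consists of stopping times $0=\tau_0\le\dots\le\tau_n$ and events $\Omega=B_0\supset\dots\supset B_n\supset B_{n+1}=\emptyset$ such that

$$B_i\in\mathcal F_{\tau_i}\quad\text{and}\quad B_i\subset H^{k_i,\varepsilon}_{\tau_i}\qquad(1\le i\le n).$$

We claim that $\xi:=\sum_{i=0}^nk_i1_{B_i\setminus B_{i+1}}$ satisfies

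$$\Phi_0(\xi)\le V_0^k+n\,w(\varepsilon).\tag{11}$$

For $i\le n$, respectively $i<n$, define

$$R_i:=V_{\tau_i}^{k_i}1_{B_i}+\xi1_{\Omega\setminus B_i},\qquad R_i':=(Z_{\tau_{i+1}}\vee k_i)1_{B_i}+\xi1_{\Omega\setminus B_i}.$$

Inspecting $B_{i+1}$, $B_i\setminus B_{i+1}$ and $\Omega\setminus B_i$ separately shows that $R_{i+1}\le R_i'+\varepsilon$. By (C2), (C4) and the definition of $V$, we have $\Phi_{\tau_i}(R_i')\le\Phi_{\tau_i}(R_i)$. Hence (8) and (C1) give $\Phi_0(R_{i+1})\le\Phi_0(R_i)+w(\varepsilon)$. As $R_0=V_0^k$ and $R_n=\xi$, this proves (11).

*Step 3: passage to the full events.* Let $\xi^\infty$ be defined like $\xi$, with $B_i=A^{k_i,\varepsilon}$ for $1\le i\le n$. We show that it satisfies (11). Apply (3) to the $n$ families $H^{k_i,\varepsilon}$, using one sequence $(\rho_l)$ which realizes all $n$ essential unions. For each $m$ this yields a chain $(\tau_i^m,B_i^m)$, and the associated claims increase to $\xi^\infty$. This settles the case (S2).

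In the other two cases we check that the limits $(\tau_i^\infty,A^{k_i,\varepsilon})$ form a chain. Only the inclusion $A^{k_i,\varepsilon}\subset H^{k_i,\varepsilon}_{\tau_i^\infty}$ is in question. Under (S1) it was noted after (3).

Assume (S3). Fix $i$ and abbreviate $\tau^m:=\tau_i^m$, $\tau:=\tau_i^\infty$, $A:=A^{k_i,\varepsilon}$ and $V:=V^{k_i}$. On $A$ we have $V_{\tau^m}\le Z_{\tau^m}+\varepsilon$ for all large $m$, so

$$k_i\le\limsup_mV_{\tau^m}\le Z_\tau+\varepsilon\quad\text{on }A.\tag{12}$$

Let $\rho\in\mathcal T_\tau$ and $N_m:=\Phi_{\tau^m}(Z_\rho\vee k_i)$. By right continuity of the filtration, $N:=\limsup_mN_m$ is $\mathcal F_\tau$-measurable. Recursiveness and continuity from above give

$$\Phi_\tau(Z_\rho\vee k_i)=\Phi_\tau(N_m)\le\Phi_\tau\Big(\sup_{l\ge m}N_l\Big)\downarrow N.$$

By (C2), $N_m\le V_{\tau^m}$ on $\{\tau^m\le\rho\}$. So (12) yields $\Phi_\tau(Z_\rho\vee k_i)\le Z_\tau+\varepsilon$ on $A\cap\{\rho>\tau\}$. On $A\cap\{\rho=\tau\}$ the left side equals $Z_\tau\vee k_i$, and (12) yields the same bound. Hence $V_\tau\le Z_\tau+\varepsilon$ on $A$, which is the required inclusion.

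*Step 4: conclusion.* Take $\varepsilon=1/m$. The events $A^{k',\varepsilon}$ decrease with $k'$, so

$$\widehat X\vee k\le X^\varepsilon\vee k\le\xi^\infty+(b-a)/n.$$

By (8) and Step 3,

$$\Phi_0(\widehat X\vee k)\le V_0^k+n\,w(1/m)+w\big((b-a)/n\big).$$

Let first $m\to\infty$ and then $n\to\infty$. ■
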